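# Euclidean Fair k-Center Below the k-Supplier Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

In the fair k-center problem, at most $k_\ell$ centers may be chosen from each of $m$ groups. The known $(1+\sqrt3)$-approximation in Euclidean space reduces it to a supplier problem, in which candidate centers need not be covered. We ask whether this reduction loses anything, and show that it does. Euclidean k-supplier is NP-hard to approximate below $\sqrt7\approx2.646$, yet we give a deterministic $2.579$-approximation for Euclidean fair k-center in any dimension. It runs in time $k^{O(q)}\mathrm{poly}(n)$, where $q$ is the sum of all quotas except the largest. This is polynomial in the regime for which general metrics are known to have hardness 3. The method also applies to many large quotas when few optimal centers lie near other groups. There it gives ratio $2.579$ for fixed $m$ and $2.679$ for arbitrary $m$, while the supplier problem with arbitrary $m$ has hardness 3. No quota is violated.

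## 1 Introduction

Fair k-center (FkC) summarizes a dataset while limiting how many representatives come from each demographic group (Kleindessner et al., 2019). In general metrics its best possible ratio is 3. Anonymous (2027) recently obtained $1+\sqrt3\approx2.732$ in Euclidean space for a fixed number of groups. Their algorithms pass through *outsourcing* fair k-center (OF-k-SUP), a generalization of k-supplier.

This passage discards one fact: in FkC, every candidate center is a data point, so an optimal center lies near it. We study the following question.

> Does that fact make Euclidean FkC easier to approximate than the supplier problem to which it is reduced?

In general metrics it does not, since both problems have threshold 3 even when only one quota is positive. We show that in Euclidean space it does, already in that case.

**Related work.** Chen et al. (2016) and Jones et al. (2020) gave 3-approximations for FkC. Chuzhoy et al. (2005) proved matching hardness for k-center with forbidden centers, which is FkC with quotas $(k,0)$. Thejaswi (2026) extended this to two groups with positive quotas, one of which can equal 1.

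For Euclidean k-supplier, Feder & Greene (1988) proved hardness $\sqrt7$, and Nagarajan et al. (2020) achieved $1+\sqrt3$ using edge covers. Lee et al. (2021) proved hardness 3 when suppliers are divided into arbitrarily many groups. For Euclidean FkC, Lin et al. (2026) obtained $1+\sqrt3$, and announced $1+\sqrt2$, in time exponential in $k$. On the line, Angelidakis et al. (2021) achieved $2.5$.

We obtain three results. Here $q=k-\max_\ell k_\ell$, and $\mu_1,\mu_2\le q$ are the mixing numbers of Def. 3. Both mixing numbers vanish when different groups with positive quotas are farther apart than the optimal radius.

- A randomized $2.579$-approximation in time $k^{O(m+\mu_2)}\mathrm{poly}(n)$.
- A deterministic $2.579$-approximation in time $k^{O(q)}\mathrm{poly}(n)$. In particular, the ratio for Euclidean k-center with forbidden centers drops from $1+\sqrt3$ to below $\sqrt7$.
- A deterministic $2.679$-approximation in time $k^{O(\mu_1)}\mathrm{poly}(n)$, for any number of groups.

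We do not obtain these ratios in polynomial time for all instances, because the mixing numbers can be large.

Our algorithms open some centers greedily and cover the remaining points by matching. This outline comes from the two-group algorithm of Anonymous (2027), and the matching step goes back to Nagarajan et al. (2020). Our branching follows the core-set approach of Bădoiu et al. (2002). The new step is to confine the unserved neighbors of each troublesome candidate to a spherical cap, at no cost in quota. Matching can then be applied to a finer set of representatives.

## 2 Preliminaries

Let $S=S_1\dot\cup\cdots\dot\cup S_m$ be $n$ points in Euclidean space, with quotas $0\le k_\ell\le|S_\ell|$ and $k=\sum_\ell k_\ell\ge2$. A set $C\subseteq S$ is *feasible* if $C_\ell=C\cap S_\ell$ has size at most $k_\ell$ for every $\ell$. FkC minimizes $\max_{x\in S}d(x,C)$ over feasible sets. We write $B(X,r)$ for the points of $S$ within distance $r$ of $X$, and suppress polynomial factors in the dimension.

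Adding centers never hurts, so we consider only optimal solutions $O$ with $|O_\ell|=k_\ell$. Whether the optimal radius $r^*$ is zero can be decided by bipartite matching. Otherwise we try every pairwise distance as $r^*$ and keep the best feasible output. We analyze the correct guess, scaled so that $r^*=1$.

**Definition 1.** For $X\subseteq S$, let $\sigma(X,\lambda)$ be a maximal subset of $X$ with pairwise distances greater than $\lambda$. It covers $X$ within radius $\lambda$.

We treat two cases together, indexed by $t\in\{1,2\}$. Set
$$\rho_1=2.679,\qquad \rho_2=2.579,\qquad \lambda_t=\rho_t-1.$$

**Definition 2.** A point $g\in S$ is *$t$-wide* if $B(g,1)$ contains $t+1$ points with pairwise distances greater than $\lambda_t$.

**Definition 3.** Let $O$ be optimal and $Z\subseteq O$. A group is *active* if it meets $O\setminus Z$. The set $Z$ is *$t$-sufficient* if every $t$-wide point of every active group $S_\ell$ lies within distance 1 of $Z\cup O_\ell$. The *mixing number* $\mu_t$ is the least size of a $t$-sufficient set, over all optimal $O$.

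Two choices of $Z$ are always sufficient.

1. Take all optimal centers outside a group of largest quota. For that group, $Z\cup O_\ell=O$, and no other group is active. Hence $\mu_t\le q$.
2. Take all optimal centers that lie within distance 1 of a point of another group with positive quota. Any optimal center covering a point of an active group then belongs to that group or to $Z$.

Call an instance *separated* if points of different groups with positive quotas are more than $r^*$ apart. By the second choice, separated instances have $\mu_t=0$.

We use the following standard bound.

**Lemma 1.** Among any $j\ge2$ points in a ball of radius $a$, two have squared distance at most $\frac{2j}{j-1}a^2$.

*Proof.* If $\bar x$ is the mean of the points, then for every $z$,
$$\sum_i\|x_i-z\|^2=\sum_i\|x_i-\bar x\|^2+j\|z-\bar x\|^2. \tag{1}$$
Taking $z$ to be the center of the ball gives
$$\sum_{i<i'}\|x_i-x_{i'}\|^2=j\sum_i\|x_i-\bar x\|^2\le j^2a^2.$$
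Divide by $\binom j2$. □

## 3 A Randomized Algorithm for FkC

In this section, we first prove the geometric property behind the improved ratios. We then reduce FkC to instances of OF-k-SUP in which each candidate covers at most $t$ representatives. Finally, we solve the case $t=2$ by colored matching.

### 3.1 The Geometric Property

**Lemma 2.** Suppose $d(g,c)\le2$. Then $B(g,1)\setminus B(c,\rho_t)$ contains at most $t$ points with pairwise distances greater than $\lambda_t$.

*Proof.* The set is empty if $g=c$. Otherwise put
$$D=\|g-c\|,\qquad u=\frac{g-c}{D},\qquad h=\frac{\rho_t^2-5}{4}>0.$$
Let $x$ belong to the set and write $v=x-g$. Then
$$\rho_t^2<\|Du+v\|^2\le5+2D\langle u,v\rangle.$$
As $D\le2$, this gives $\langle u,v\rangle>h$. Consequently,
$$\|v-hu\|^2=\|v\|^2-2h\langle u,v\rangle+h^2\le1-h^2.$$
So the set lies in the ball of radius $\sqrt{1-h^2}$ around $g+hu$. We apply Lem. 1 to this ball.

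For $t=2$, we have $h=0.41281025$. Among any three points, two have squared distance at most
$$3(1-h^2)<2.489<2.493<\lambda_2^2.$$

For $t=1$, we have $h=0.54426025$. Any two points have squared distance at most
$$4(1-h^2)<2.816<2.819<\lambda_1^2.\qquad\square$$

### 3.2 Transformation to OF-k-SUP

Fix an optimal solution $O$ and a $t$-sufficient set $Z=\{o_1,\dots,o_s\}$. The algorithm guesses only the group $\ell_i$ of each $o_i$. At most $k$ groups have positive quota, so there are at most $k^s$ guesses. Define
$$b_\ell=k_\ell-|\{i:\ell_i=\ell\}|,\qquad F=\bigcup_{\ell:\,b_\ell>0}S_\ell.$$
For the correct guess, $b_\ell=|O_\ell\setminus Z|$ and $F$ is the union of the active groups.

The algorithm maintains lists $A_1,\dots,A_s$, initially empty. The list $A_i$ holds points guessed to lie within distance 1 of $o_i$.

> **Algorithm 1:** Search$(A_1,\dots,A_s)$
>
> 1. For each nonempty $A_i$, choose $z_i\in S_{\ell_i}$ within distance 1 of every point of $A_i$. Abandon this call if there is no such point. Let $Y$ be the set of chosen points.
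> 2. Let $W$ be the set of $t$-wide points of $F$. Compute $C_0=\sigma(W\setminus B(Y,2),\,2)$.
> 3. Compute $\Gamma=\sigma(S\setminus B(Y\cup C_0,\rho_t),\,\lambda_t)$. Abandon this call if $|C_0|>k$ or $|\Gamma|>5k$.
> 4. Look for $C'\subseteq F$ that covers $\Gamma$ within radius 1 and satisfies $|C'\cap S_\ell|\le b_\ell-|C_0\cap S_\ell|$ for all $\ell$. If one is found, output $Y\cup C_0\cup C'$.
> 5. Otherwise, for each $a\in C_0\cup\Gamma$ and each $i$ with $|A_i|<7$, recurse with $a$ appended to $A_i$.

Step 4 is an instance of OF-k-SUP with the following structure.

**Lemma 3.** For every $g\in F$, we have $|B(g,1)\cap\Gamma|\le t$.

*Proof.* If $g$ is not $t$-wide, this follows from Def. 2. Otherwise, Step 2 ensures that some $c\in Y\cup C_0$ has $d(g,c)\le2$. Since $\Gamma$ avoids $B(c,\rho_t)$, Lem. 2 applies. □

**Lemma 4.** Every output of Alg. 1 is feasible and covers $S$ within radius $\rho_t$.

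*Proof.* The set $Y$ has at most $k_\ell-b_\ell$ points of group $\ell$, and $C_0\cup C'$ has at most $b_\ell$. A point outside $B(Y\cup C_0,\rho_t)$ is within $\lambda_t$ of $\Gamma$, and hence within $\lambda_t+1=\rho_t$ of $C'$. □

The next lemma uses the fact that candidate centers are themselves covered by $O$.

**Lemma 5.** Suppose the groups $\ell_i$ are guessed correctly. If $C_0\cup\Gamma$ is disjoint from $B(Z,1)$, then Step 4 has a solution.

*Proof.* Each $c\in C_0\cap S_\ell$ is a $t$-wide point of an active group and lies outside $B(Z,1)$. By Def. 3, some $o(c)\in O_\ell\setminus Z$ is within distance 1 of $c$. These centers are distinct, because points of $C_0$ are more than 2 apart. Therefore
$$C'=O\setminus\big(Z\cup\{o(c):c\in C_0\}\big)$$
is a subset of $F$ with exactly $b_\ell-|C_0\cap S_\ell|$ points of group $\ell$.

Let $p\in\Gamma$, and choose $o\in O$ with $d(p,o)\le1$. By hypothesis, $o\notin Z$. If $o=o(c)$ for some $c\in C_0$, then $d(p,c)\le2<\rho_t$, contradicting the construction of $\Gamma$. Hence $o\in C'$. □

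When the hypothesis of Lem. 5 fails, some branch of Step 5 learns a new point near $Z$. This cannot happen often.

**Lemma 6.** Let $a_1,\dots,a_L$ lie in a unit ball. Suppose that for each $j\ge2$, some point $z$ is within distance 1 of all of $a_1,\dots,a_{j-1}$ and has $d(z,a_j)>2$. Then $L\le7$.

*Proof.* Let $\bar a_j$ be the mean of the first $j$ points, and let $T_j=\sum_{i\le j}\|a_i-\bar a_j\|^2$. By (1), $T_j\le j$.

Fix $j\ge2$ and its point $z$, and put $V=T_{j-1}/(j-1)$. Again by (1),
$$\|z-\bar a_{j-1}\|\le\sqrt{1-V}\le1-V/2.$$
Thus $\|a_j-\bar a_{j-1}\|^2>(1+V/2)^2\ge1+V$, and
$$T_j=T_{j-1}+\frac{j-1}{j}\|a_j-\bar a_{j-1}\|^2>\frac{j+1}{j}T_{j-1}+\frac{j-1}{j}.$$
If $L\ge8$, dividing by $j+1$ and summing from $T_1=0$ gives
$$\frac{T_8}{9}>\sum_{j=2}^{8}\frac{j-1}{j(j+1)}>0.93>\frac89.$$
This contradicts $T_8\le8$. □

**Lemma 7.** Alg. 1 makes at most $(6ks+1)^{7s}$ calls. If the guesses are correct and Step 4 is solved exactly, it produces an output.

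*Proof.* The recursion has depth at most $7s$, and each call has at most $6ks$ children.

Say that a call is *correct* if $A_i\subseteq B(o_i,1)$ for every $i$. The initial call is correct. A correct call passes Step 1, since $o_i$ is an admissible choice of $z_i$.

It also passes Step 3. Each of the $k$ optimal unit balls contains at most one point of $C_0$. By Lem. 1, each contains at most five points of $\Gamma$, because $12/5<\lambda_t^2$.

Suppose Step 4 has no solution at a correct call. By Lem. 5, some $a\in C_0\cup\Gamma$ lies in some $B(o_i,1)$. Every point of $C_0\cup\Gamma$ is more than 2 from $Y$. So if $A_i$ is nonempty, then $d(a,z_i)>2$, while $z_i$ is within distance 1 of all of $A_i$. The same held at every earlier extension of $A_i$.

Lem. 6 therefore applies to $A_i$ followed by $a$, and gives $|A_i|<7$. Hence Step 5 creates a correct child. Since the recursion is finite, some correct call succeeds. □

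### 3.3 Covering the Representatives by Colored Matching

Let $t=2$. We use the auxiliary graph of Anonymous (2027). Its vertices are the points of $\Gamma$, together with a copy $p'$ of each $p\in\Gamma$. It has three kinds of edges:

- an edge $pw$ of color $\ell$, whenever a point of $F\cap S_\ell$ is within distance 1 of two distinct points $p,w\in\Gamma$;
- an edge $pp'$ of color $\ell$, whenever a point of $F\cap S_\ell$ is within distance 1 of $p$;
- an uncolored edge between every two copies.

**Lemma 8.** Step 4 has a solution if and only if this graph has a perfect matching with at most $b_\ell-|C_0\cap S_\ell|$ edges of each color $\ell$.

*Proof.* Given $C'$, assign each point of $\Gamma$ to one center covering it. By Lem. 3, each center receives at most two points. A center receiving $p$ and $w$ gives an edge $pw$ in its color, and a center receiving only $p$ gives $pp'$. An even number of copies remain, and we pair them by uncolored edges.

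Conversely, for each colored edge of the matching, choose a point that caused the edge to be added. These points cover $\Gamma$ within the budgets. □

Mulmuley et al. (1987) give a randomized polynomial-time algorithm that finds a perfect matching with a prescribed number of red edges, if one exists. To apply it, let $N=|\Gamma|\le5k$. Give edges of color $\ell$ weight $(N+1)^{\ell-1}$, and uncolored edges weight 0. A perfect matching has $N$ edges, so its weight determines its color counts.

Replace each edge of weight $w$ by a path of $2w+3$ edges, and color $w$ of its odd-numbered edges red. Perfect matchings of the two graphs correspond, and weight becomes the number of red edges. Trying all admissible color counts solves Step 4 with high probability in time $k^{O(m)}\mathrm{poly}(n)$. With Lem. 4 and Lem. 7, this proves our first result.

**Theorem 1.** Given $s\ge\mu_2$, a randomized algorithm finds a feasible $2.579$-approximate solution to Euclidean FkC, with high probability, in time $k^{O(m+s)}\mathrm{poly}(n)$.

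## 4 Deterministic Algorithms with Ratios 2.579 and 2.679

In this section, we remove both the randomness and the exponential dependence on $m$, in two different ways.

### 4.1 One Dominant Group

Let $k_1$ be a largest quota. Take $t=2$ and $Z=O\setminus S_1$, so that $s=q$ and $F=S_1$. The quotas determine the groups $\ell_i$, and Step 4 has a single budget.

**Lemma 9.** Suppose every point of $\Gamma$ is within distance 1 of $F$. Join two points of $\Gamma$ if a point of $F$ covers both within radius 1, and let $M$ be a maximum matching. Then the least number of points of $F$ that cover $\Gamma$ is $|\Gamma|-|M|$.

*Proof.* One center for each edge of $M$ and one for each unmatched point give the upper bound.

Conversely, assign each point of $\Gamma$ to a center of a given cover. By Lem. 3, each center receives at most two points. Those receiving two define a matching, so there are at most $|M|$ of them. The cover therefore has at least $|\Gamma|-|M|$ centers. □

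Thus one maximum matching solves Step 4.

**Theorem 2.** Euclidean FkC has a deterministic $2.579$-approximation with running time $k^{O(q)}\mathrm{poly}(n)$, where $q=k-\max_\ell k_\ell$.

Here we may take $W=F$ in Step 2 without testing wideness. Lem. 3 is unaffected, and Lem. 5 still holds because $Z\cup O_1=O$ covers every point. For k-center with forbidden centers, each guessed radius then costs $O(nk)$ distance evaluations and one maximum matching on at most $5k$ vertices.

### 4.2 Arbitrarily Many Groups

Take $t=1$. By Lem. 3, each point of $F$ covers at most one representative. Step 4 now asks us to assign each $p\in\Gamma$ to a group meeting $F\cap B(p,1)$, using group $\ell$ at most $b_\ell-|C_0\cap S_\ell|$ times. One maximum flow computation solves this problem, and Lem. 4 and Lem. 7 give the following.

**Theorem 3.** Given $s\ge\mu_1$, a deterministic algorithm finds a feasible $2.679$-approximate solution to Euclidean FkC in time $k^{O(s)}\mathrm{poly}(n)$, for any number of groups.

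## 5 Evaluation

We compare our guarantees with known lower bounds, and report no experiments. Assume $\mathrm P\ne\mathrm{NP}$.

**One positive quota.** When clients cannot be chosen as centers, OF-k-SUP with one supplier group is k-supplier. It has no polynomial-time approximation below $\sqrt7$ (Feder & Greene, 1988). Requiring the suppliers to be covered turns it into FkC with $q=0$, where Thm. 2 gives $2.579<\sqrt7$.

**Separated groups.** Lee et al. (2021, Thm. 3) rule out ratio $3-\epsilon$ for Euclidean supplier instances with a partition matroid. In their yes-instances, the optimum is 1 and the suppliers are alternate vertices of far-apart regular $4d$-gons with unit sides. All suppliers are therefore more than 1 apart, so the groups are separated. For separated FkC instances, Thm. 3 gives $2.679$ in polynomial time.

| Instances | FkC, general metrics | OF-k-SUP, Euclidean | FkC, Euclidean |
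|---|---|---|---|
| One positive quota, or $q=O(1)$ | hard below 3 | hard below $\sqrt7$ | **2.579** |
| Separated, fixed $m\ge2$ | hard below 3 | hard below $\sqrt7$ | **2.579**, randomized |
| Separated, arbitrary $m$ | hard below 3 | hard below 3 | **2.679** |

The general-metric entries follow from Chuzhoy et al. (2005), since every row includes k-center with forbidden centers. In each row, our ratio needs both Euclidean geometry and the fact that candidate centers are covered.

## 6 Conclusion

We showed that reducing Euclidean FkC to a supplier problem loses approximability. Because candidate centers are covered, we can open a well-spread set of them and charge each to an optimal center. The unserved neighbors of the remaining wide candidates then lie in caps, which allows matching to reach ratio $2.579<\sqrt7$.

The charging must stay within each group, which is why our running times depend on the mixing numbers. It remains open whether a ratio below $\sqrt7$ is achievable in polynomial time for fixed $m$ without this restriction.
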